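# A Short Proof of Asymptotic Normality for Weighted Value Estimators in Response-Adaptive SMARTs

Claude

*Autonomous unpublished manuscript*

**Summary.** Norwood, Davidian, and Laber (2024) estimate the value of a treatment regime after a response-adaptive sequential multiple assignment randomized trial (SMART) by inverse probability weighting with variance-stabilizing weights. Their main theoretical result is that the estimators are consistent and, once studentized, asymptotically standard normal. We give a short proof that uses no martingale limit theorem. A single recursion for a characteristic function delivers both the normal limit and the limit of the sum of squares. Jensen's inequality then shows that stabilization itself bounds the weights, so that no formula for the weights or the variance is needed. The argument treats the plain and augmented estimators together, for any number of stages and with second moments only. Neither the randomization probabilities nor the fitted outcome models need converge.

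**Key words:** Characteristic function; Inverse probability weighting; Response-adaptive randomization; Variance stabilization.

## 1. Introduction

A treatment regime prescribes how to treat a patient at each of several decision points, given what is then known about the patient, and its value is the mean outcome if everyone were so treated (Tsiatis et al., 2020). A SMART randomizes subjects at each decision point so that values can be estimated. Under response-adaptive randomization (RAR), the randomization probabilities depend on the outcomes of earlier subjects. The observations are then dependent, and the usual estimators can have nonnormal limits.

Norwood, Davidian, and Laber (2024), henceforth NDL, develop RAR for SMARTs based on Thompson sampling. For the final analysis they propose weighted inverse probability weighted (WIPW) and weighted augmented inverse probability weighted (WAIPW) estimators. Their main result, display (5) of their article, is the studentized limit (3) below. They argue for it through two theorems on general martingale estimating functions, variance calculations for each estimator, and a check of nine conditions, (A0)–(A8). The check invokes the martingale central limit theorem, strong law, and convergence theorem, and a conditional Borel–Cantelli lemma.

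Variance stabilization has been used by Luedtke and van der Laan (2016), Zhang, Janson, and Murphy (2021), and, for several stages, Syrgkanis and Zhan (2023). The closest work is that of Hadad et al. (2021), Bibaut et al. (2021), and Leiner et al. (2026), who write the error of a single-stage estimator in terms of a martingale divided by a sum of weights and apply a martingale central limit theorem. This is the most direct route known to us, and we keep its first step. Studentizing requires a further law of large numbers for the squared terms; the theorem of Hadad et al. assumes more than two moments and a convergent outcome model.

In this article, we remove the martingale limit theorems and the variance calculations. Because the conditional variance is constant, the joint characteristic function of the sum and the sum of squares obeys a linear recursion with a nonrandom coefficient, which gives both limits at once. The ingredients are classical. Expanding one term at a time given the past goes back to Lévy (1935); see also Billingsley (1961). The joint transform is used for independent summands by Logan et al. (1973) and Li et al. (2026). Our contribution is to combine these with bounds on the weights that are read directly from the stabilization requirement.

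Section 2 gives the framework, and Section 3 contains the entire proof. Appendix A shows that some regularity conditions are unavoidable. Appendix B, which is not used elsewhere, treats NDL's two general theorems, whose statements need a qualification for vector parameters.

## 2. Background and preliminaries

### 2.1 Notation and assumptions

As in Section 4 of NDL, one subject enrolls at each time $t=1,\ldots,T$, all data are complete at the analysis, and $T\to\infty$. Sums over $t$ run from $1$ to $T$. Fix a $K$-stage regime $\mathbf d$. For subject $t$, let $\overline X_{k,t}$ be the covariates through stage $k$, $Y_t$ the outcome, and $\overline C_{k,t}$ the indicator that the first $k$ treatments agree with $\mathbf d$, with $\overline C_{0,t}=1$.

Let $\mathcal W_t^*$ comprise the subject's baseline covariates and potential outcomes, including the covariates $\overline X^*_{k,t}$ and outcome $Y_t^*$ that would arise under $\mathbf d$. The $\mathcal W_t^*$ are identically distributed, and the value of $\mathbf d$ is $\theta^*=E(Y_t^*)$.

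Let $\{\mathcal F_t\}$ be a filtration such that the record of subject $t$ is $\mathcal F_t$-measurable and $\mathcal W_t^*$ is independent of $\mathcal F_{t-1}$. Let $\pi_{t,k}(\overline x_k)>0$, a function determined by $\mathcal F_{t-1}$, be the probability that a subject who has so far followed $\mathbf d$ does so again at stage $k$. We use the standard causal assumptions in the following form. By consistency, $\overline X_{k,t}=\overline X^*_{k,t}$ if $\overline C_{k-1,t}=1$, and $Y_t=Y_t^*$ if $\overline C_{K,t}=1$. By sequential ignorability,

$$
E(\overline C_{k,t}\mid \mathcal F_{t-1},\mathcal W_t^*,\overline C_{k-1,t})=\overline C_{k-1,t}\,\pi_{t,k}(\overline X^*_{k,t}). \tag{1}
$$

No particular RAR algorithm is assumed. The framework includes NDL's up-front scheme. It also includes their sequential scheme when subjects finish in order of enrollment, because that scheme fits its models to subjects who have finished.

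### 2.2 Weighted estimators

Define $R_{0,t}=1$ and $R_{k,t}=\overline C_{k,t}/\prod_{j=1}^k\pi_{t,j}(\overline X_{j,t})$. Let the weight $W_t>0$ and the fitted outcome models $L_{t,k}(\cdot)$ be determined by $\mathcal F_{t-1}$. The estimator $\widehat\theta_T$ solves $\sum_t M_t(\theta)=0$, where

$$
\begin{aligned}
\text{WIPW:}\quad M_t(\theta)&=W_tR_{K,t}(Y_t-\theta),\\
\text{WAIPW:}\quad M_t(\theta)&=W_t\Big\{R_{K,t}Y_t+\sum_{k=1}^K(R_{k-1,t}-R_{k,t})L_{t,k}(\overline X_{k,t})-\theta\Big\}.
\end{aligned}
$$

Put $U_t=M_t(\theta^*)$, and let $B_t=W_tR_{K,t}$ for WIPW and $B_t=W_t$ for WAIPW. In both cases $B_t\ge0$ and

$$
M_t(\theta)=U_t-B_t(\theta-\theta^*). \tag{2}
$$

As in NDL, the weights are required to be *stabilizing*: $E(U_t^2\mid\mathcal F_{t-1})=\sigma^2$ for all $t$ and a constant $\sigma\in(0,\infty)$. The estimator is studentized using

$$
\delta_T=T^{-1}\sum_t M_t'(\widehat\theta_T)=-T^{-1}\sum_tB_t,\qquad \sigma_T^2=T^{-1}\sum_tM_t(\widehat\theta_T)^2 .
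$$

## 3. Post-trial inference

### 3.1 Consistency and asymptotic normality

We use three conditions, all of which are derived from the design in Section 3.2.

- **(C1)** $E(U_t\mid\mathcal F_{t-1})=0$ and $E(U_t^2\mid\mathcal F_{t-1})=\sigma^2\in(0,\infty)$ for all $t$.
- **(C2)** $T^{-1}\sum_tE\{U_t^2\min(1,T^{-1/2}|U_t|)\}\to0$.
- **(C3)** $(T+\sum_tB_t^2)/(\sum_tB_t)^2\xrightarrow{p}0$.

The ratio in (C3) is read as infinite when $\sum_tB_t=0$. This event therefore has vanishing probability, and we ignore it.

**Theorem 1.** *Under (C1)–(C3), $\widehat\theta_T\xrightarrow{p}\theta^*$, $\sigma_T\xrightarrow{p}\sigma$, and*

$$
\delta_T\,\sigma_T^{-1}\,T^{1/2}(\widehat\theta_T-\theta^*)\xrightarrow{D}\mathcal N(0,1). \tag{3}
$$

*Proof.* Let $Z_T=T^{-1/2}\sum_tU_t$ and $V_T=T^{-1}\sum_tU_t^2$. Fix real $u,v$ and put $\lambda=iv-u^2/2$. For a constant $c$ depending on $u,v$,

$$
e^{iux+ivx^2}=1+iux+\lambda x^2+r(x),\qquad |r(x)|\le c\,x^2\min(1,|x|),
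$$

by Taylor's theorem if $|x|\le1$ and trivially otherwise. Define

$$
\varphi_t=E\exp\Big\{\sum_{s\le t}\big(iuT^{-1/2}U_s+ivT^{-1}U_s^2\big)\Big\},\qquad \varphi_0=1 .
$$

Expand the factor with $s=t$ and condition on $\mathcal F_{t-1}$. The earlier factors have modulus one, so (C1) gives

$$
|\varphi_t-(1+\lambda\sigma^2/T)\varphi_{t-1}|\le E|r(T^{-1/2}U_t)| .
$$

Iterating and using (C2),

$$
|\varphi_T-(1+\lambda\sigma^2/T)^T|\le e^{|\lambda|\sigma^2}\sum_tE|r(T^{-1/2}U_t)|\to0 .
$$

Thus $\varphi_T=E(e^{iuZ_T+ivV_T})\to e^{-u^2\sigma^2/2+iv\sigma^2}$. By the continuity theorem for characteristic functions, $Z_T\xrightarrow{D}\mathcal N(0,\sigma^2)$ and $V_T\xrightarrow{p}\sigma^2$.

By (2), $\widehat\theta_T-\theta^*=T^{1/2}Z_T/\sum_tB_t$. By (2) and the triangle inequality in $\mathbb R^T$, $|\sigma_T-V_T^{1/2}|\le|\widehat\theta_T-\theta^*|\,(T^{-1}\sum_tB_t^2)^{1/2}$. Hence, by (C3),

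$$
(\widehat\theta_T-\theta^*)^2+(\sigma_T-V_T^{1/2})^2\le Z_T^2\,\frac{T+\sum_tB_t^2}{(\sum_tB_t)^2}\xrightarrow{p}0 .
$$

This proves the first two claims. The left side of (3) equals $-Z_T/\sigma_T$, so Slutsky's theorem gives the third. ∎

### 3.2 Verifying the conditions for the WIPW and WAIPW estimators

Consider the following regularity conditions on the trial.

- **(R1)** The probabilities are clipped: $\pi_{t,k}\ge\epsilon$ for a constant $\epsilon>0$.
- **(R2)** $0<\operatorname{var}(Y_1^*)<\infty$.
- **(R3)** For WAIPW, $|L_{t,k}(\overline x_k)|\le\kappa_t\,\ell_k(\overline x_k)$, where $\kappa_t\ge1$ is $\mathcal F_{t-1}$-measurable, $\kappa_t=O_P(1)$, and the $\ell_k$ are fixed functions with $E\{\ell_k(\overline X^*_{k,1})^2\}<\infty$.

For WIPW, set $\kappa_t=1$ and $\ell_k=0$. Condition (R3) holds for logistic models. It also holds for linear models with square-integrable features whose fitted coefficients are bounded in probability. The models may be misspecified.

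**Theorem 2.** *Assume (R1)–(R3) and that the weights are stabilizing. Then (C1)–(C3), and hence the conclusions of Theorem 1, hold for both estimators and every $K$.*

*Proof.* By consistency, the observed covariates and outcome in $R_{k,t}$ and $U_t$ may be replaced by their potential versions, because each has a zero coefficient whenever the two differ. Iterating (1) then gives $E(R_{k,t}\mid\mathcal F_{t-1},\mathcal W_t^*)=1$, and (R1) gives $0\le R_{k,t}\le\epsilon^{-K}$. So, for both estimators,

$$
E(U_t\mid\mathcal F_{t-1},\mathcal W_t^*)=W_t(Y_t^*-\theta^*),\qquad |U_t|\le W_t\kappa_tG_t, \tag{4}
$$

where $G_t=\epsilon^{-K}\{|Y_t^*|+|\theta^*|+\sum_k\ell_k(\overline X^*_{k,t})\}$. The $G_t$ are identically distributed and square integrable, and $(Y_t^*,G_t)$ is independent of $\mathcal F_{t-1}$. The identity in (4) and stabilization give (C1).

Square both parts of (4) and take expectations given $\mathcal F_{t-1}$, using Jensen's inequality for the first:

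$$
W_t^2\operatorname{var}(Y_1^*)\le\sigma^2\le W_t^2\kappa_t^2E(G_1^2).
$$

Thus there are constants $a,b>0$ such that

$$
a/\kappa_t\le W_t\le b\quad\text{for all } t. \tag{5}
$$

For (C2), let $p_c=\sup_tP(\kappa_t>c)$, which tends to zero as $c\to\infty$. On the event $\{\kappa_t\le c\}\in\mathcal F_{t-1}$ we have $|U_t|\le bcG_t$. Using (C1) on its complement, each expectation in (C2) is at most

$$
E\{(bcG_1)^2\min(1,T^{-1/2}bcG_1)\}+\sigma^2p_c .
$$

Let $T\to\infty$, using dominated convergence, and then let $c\to\infty$.

For (C3), note that $0\le B_t\le b\epsilon^{-K}$, so the numerator is $O(T)$. Because $E(B_t\mid\mathcal F_{t-1})=W_t$, the bounded variables $B_t-W_t$ are centered and uncorrelated, and so $\sum_tB_t=\sum_tW_t+O_P(T^{1/2})$. By Markov's inequality, with probability at least $1-2p_c$, at least half of $\kappa_1,\ldots,\kappa_T$ are at most $c$, in which case (5) gives $\sum_tW_t\ge aT/(2c)$. As $c$ is arbitrary, $T^{-1/2}\sum_tB_t\xrightarrow{p}\infty$, and (C3) follows. ∎

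## 4. Discussion

Conditions (C1)–(C3) ask for nothing beyond what NDL's argument uses.

- Condition (C1) is their pair of requirements (i) and (ii).
- Condition (C2) is Lindeberg's condition, which the martingale central limit theorem they cite for (A5) also needs. It follows from the usual form because $\min(1,|x|)\le\eta+I(|x|>\eta)$ for every $\eta>0$. Under (C1), the conditional and unconditional forms agree by bounded convergence.
- Condition (C3) follows from their (A7), which here says that $T^{-1}\sum_tB_t$ has a positive nonrandom limit in probability. To see this, split $1,\ldots,T$ into $m$ consecutive blocks of nearly equal length. Each carries a fraction $1/m+o_P(1)$ of $\sum_tB_t$. As $B_t\ge0$, the ratio in (C3) is at most $1/m+o_P(1)$, and $m$ is arbitrary.

Dropping (A7) is useful because clipping does not ensure it. A design may settle on one of two allocations according to early outcomes, and the average weight can then have a random limit. Theorem 2 covers such designs.

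Like NDL's theory, these results concern exactly stabilizing weights, whereas in practice the weights are estimated. Theorem 1 still holds if $v_t=E(U_t^2\mid\mathcal F_{t-1})$ only satisfies $T^{-1}\sum_tE|v_t-\sigma^2|\to0$, because the error in step $t$ of the recursion grows by at most $|\lambda|T^{-1}E|v_t-\sigma^2|$. We do not analyze particular estimators of the weights. For such results in single-stage designs, see Bibaut et al. (2021) and Leiner et al. (2026).

## Appendix A: Role of the Regularity Conditions

Positivity and stabilization alone do not give consistency. Take $K=1$ and $Y_t^*\sim\mathcal N(0,1)$.

For (R1), let $\pi_{t,1}=2^{-t}$. The WIPW weights $W_t=2^{-t/2}$ are stabilizing, but almost surely only finitely many subjects follow $\mathbf d$. If any do, the estimator is eventually a fixed weighted mean of their outcomes, which is almost surely nonzero.

For (R3), let $\pi_{t,1}=1/2$ and $L_{t,1}\equiv t$. The WAIPW weights $W_t=(2+t^2)^{-1/2}$ are stabilizing and $|U_t|\le2|Y_t^*|+1$, so (C1) and (C2) hold and $Z_T\xrightarrow{D}\mathcal N(0,1)$. However, $\sum_tW_t\sim\log T$, so $|\widehat\theta_T|=T^{1/2}|Z_T|/\sum_tW_t\xrightarrow{p}\infty$.

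## Appendix B: Theory on General Estimating Functions

***Overview***

Let $\mathcal M_T$ be an $\mathbb R^p$-valued martingale estimating function on a convex set $\Theta\subseteq\mathbb R^p$, and let $\xi_T$ be the sum of the conditional variances of its increments at $\theta^*$. Write

$$
\zeta_T=\xi_T^{-1/2}\mathcal M_T(\theta^*),\qquad J_T(\theta)=-\xi_T^{-1/2}\nabla\mathcal M_T(\theta)\,\xi_T^{-1/2}.
$$

Apart from the martingale property (A0), which is not needed here, NDL's conditions are as follows.

- **(A1)** $\mathcal M_T$ is continuously differentiable, with invertible derivative for large $T$.
- **(A2)** $\lambda_{\min}(\xi_T)\xrightarrow{p}\infty$.
- **(A3)** $c_T=\sup_\theta\|J_T(\theta)^{-1}\|=O_P(1)$.
- **(A4)** $\zeta_T=O_P(1)$.
- **(A5)** $\zeta_T\xrightarrow{D}\mathcal N(0,I_p)$.
- **(A6)** $J_T(\widetilde\theta_T)-J_T(\theta^*)\xrightarrow{p}0$ whenever $\widetilde\theta_T\xrightarrow{p}\theta^*$.
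- **(A7)** $J_T(\theta^*)\xrightarrow{p}\Sigma$, a fixed positive definite matrix.
- **(A8)** $\xi_T^{-1/2}\mathcal M_T(\widehat\theta_T)\xrightarrow{p}0$.

Note that (A5) implies (A4), and that (A2) and $\mathcal M_T(\widehat\theta_T)=o_P(1)$ imply (A8). Put $\widehat h_T=\xi_T^{1/2}(\widehat\theta_T-\theta^*)$ and

$$
g_T(h)=\zeta_T-\xi_T^{-1/2}\mathcal M_T(\theta^*+\xi_T^{-1/2}h).
$$

Then $g_T(0)=0$ and $\nabla g_T(h)=J_T(\theta^*+\xi_T^{-1/2}h)$, and (A8) says that $g_T(\widehat h_T)=\zeta_T+o_P(1)$.

***Consistency***

**Theorem 3.** *Let $\Theta$ be an interval of $\mathbb R$ or all of $\mathbb R^p$. Under (A1)–(A4) and (A8), $\widehat\theta_T\xrightarrow{p}\theta^*$.*

*Proof.* It suffices to show that $\|h\|\le c_T\|g_T(h)\|$ when $c_T<\infty$, for then $\widehat h_T=O_P(1)$ and (A2) applies. On an interval, this is the mean value theorem.

On $\mathbb R^p$ we use the path-lifting argument behind the global inversion theorem of Hadamard (1906). Seek a continuous path $\gamma$ with $\gamma(0)=h$ and $g_T\{\gamma(s)\}=(1-s)g_T(h)$. By the inverse function theorem, it exists locally, is unique, and has speed at most $c_T\|g_T(h)\|$. It therefore has a limit at the end of any bounded interval of existence, and so extends to $[0,1]$. Its endpoint is a zero of $g_T$.

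By compactness, $\gamma$ is pieced together from finitely many local inverses of $g_T$. The same inverses give the path from any point near $h$, which thus ends at the same zero. The endpoint is therefore locally constant in $h$, hence constant on $\mathbb R^p$, and taking $h=0$ shows that it is $0$. So $\|h\|$ is at most the length of $\gamma$, which is at most $c_T\|g_T(h)\|$. ∎

***Asymptotic Normality***

**Theorem 4.** *Assume (A1), (A2), and (A5)–(A8). If $\widehat\theta_T$ is consistent, in particular under the conditions of Theorem 3, then $\Sigma\,\xi_T^{1/2}(\widehat\theta_T-\theta^*)\xrightarrow{D}\mathcal N(0,I_p)$.*

*Proof.* The mean value theorem, applied to each coordinate, gives $g_T(\widehat h_T)=\overline J_T\widehat h_T$. Row $j$ of $\overline J_T$ is row $j$ of $J_T$ at a point between $\theta^*$ and $\widehat\theta_T$; choosing the admissible point nearest $\theta^*$ makes it measurable. These points are consistent, so $\overline J_T\xrightarrow{p}\Sigma$ by (A6) and (A7). With probability tending to one, $\Sigma\widehat h_T=\Sigma\overline J_T^{-1}\{\zeta_T+o_P(1)\}$, and (A5) completes the proof. ∎

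***The Parameter Space***

NDL state these two results with neither a restriction on $\Theta$ nor an assumption of consistency. Their expansion uses one intermediate point for all coordinates, which need not exist when $p>1$ (see Feng et al., 2013). The unrestricted statements are in fact false, even for convex $\Theta$.

Identify $\mathbb R^2$ with $\mathbb C$, and take $\Theta=\{|\operatorname{Re}\theta|<1\}$, $\theta^*=0$, and $\mathcal M_T(\theta)=\sum_t(1+\varepsilon_t-e^\theta)$, where the $\varepsilon_t$ are independent standard bivariate normal. Then $\xi_T=TI_2$ and $J_T(\theta)$ is multiplication by $e^\theta$, so (A0)–(A7) hold. With probability tending to one,

$$
\widehat\theta_T=2\pi i+\log\Big(1+T^{-1}\sum_t\varepsilon_t\Big)
$$

is an exact root in $\Theta$, so (A8) holds as well. Yet $\widehat\theta_T\xrightarrow{p}2\pi i\ne\theta^*$.

Under (A2), the conclusion of Theorem 4 itself implies consistency, so on convex $\Theta$ that theorem covers every case in which NDL's normality statement is true. The WIPW and WAIPW estimators have $\Theta=\mathbb R$ and are unaffected.
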